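# When Do Mutual Information Screening and Chi-Square Screening Select the Same Features?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual information screening and Pearson chi-square screening rank categorical predictors by indices that agree to first order. In this paper, we determine when the two procedures select the same model. We consider a response with a fixed number $K\ge3$ of classes and $p$ binary predictors, with $\log p=o(n)$. The inactive predictors are independent Bernoulli($\theta$) variables, and both procedures are assumed to retain the active ones. Each procedure also retains $d_0\to\infty$ inactive predictors, a fraction $e^{-L}\to0$ of those available. The answer depends on one scale $a_n$. It has order $L^{3/2}/\sqrt n$ if $\theta\ne1/2$. If $\theta=1/2$, it has order $L^2/n$, except for three equiprobable classes, where it has order $L^{3/2}/n$. The selected models coincide with probability tending to one if and only if $d_0a_n\to0$. Their inactive parts are asymptotically disjoint if and only if $a_n\to\infty$. In each intermediate regime we find the limiting behavior of the number of disagreements, including an explicit formula for the probability of exact agreement. The main tool is a local limit theorem for thin cylindrical shells, which uses the randomness of the class sizes.

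## 1. Introduction

Sure independence screening, introduced by Fan and Lv [1], ranks $p$ predictors by a marginal index and keeps the top $d$, often with $d=[n/\log n]$. For categorical data, Huang et al. [2] used Pearson's chi-square index (PC-SIS). Ni and Fang [3] used information gain, and Zhou et al. [4] used mutual information (MI-SIS). Near independence, the empirical mutual information is about half of the Pearson index, so the procedures may be expected to be interchangeable.

Zhou et al. [4, Example 3] examined this expectation by simulation. The two procedures almost always retained the same active predictors. However, they retained the same inactive predictors in only 62%, 67%, 31%, and 43% of the runs in the four designs. The authors attributed this to randomness and to the growing model size. Their experiment suggests a question that a sure screening theorem does not answer: for which $n$, $p$, and $d$ do the two procedures return the same model, and how far apart are the models otherwise?

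The two statistics have often been compared on a single table. Their Taylor expansions are classical; see Cressie and Read [5]. Hoeffding [6] and Kallenberg [7] studied large and moderate deviations for multinomial data, and Harremoës [8] compared the null distributions for contingency tables. Yang and Pedersen [9] observed that the two scores are strongly correlated in text categorization. Gao [10] obtained support recovery boundaries for chi-square screening, in a model that does not distinguish the two statistics. The closest work in spirit is that of Hall and Miller [11], who studied how much of a ranking survives when the ranked quantities are observed with noise. In our problem both rankings come from the same discrete data. Exact agreement depends on their joint behavior in a window that can be nearly as short as $1/n$. To our knowledge, no threshold or limit law for this agreement has been obtained before.

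We answer the question for binary predictors and $K\ge3$ classes, when the inactive predictors are independent with a common success probability $\theta$. There are two phase transitions. At the first, the models cease to be identical. At the second, they cease to overlap. Table 1 gives their locations for the usual model size. Symmetry delays both transitions, and three equiprobable classes form the only exceptional class distribution.

**Table 1:** Necessary and sufficient conditions under (C1)–(C3) below, for $d=[n/\log n]$, $p\ge n$, and a fixed number of active predictors.

| Case | Identical models with probability $\to1$ | Shared fraction $\to1$ | Shared fraction $\to0$ |
|---|---|---|---|
| I: $\theta\ne1/2$ | never | $\log p\ll n^{1/3}$ | $\log p\gg n^{1/3}$ |
| II: $\theta=1/2$, other than III | $\log(p/n)\ll(\log n)^{1/2}$ | $\log p\ll n^{1/2}$ | $\log p\gg n^{1/2}$ |
| III: $\theta=1/2$, three equiprobable classes | $\log(p/n)\ll(\log n)^{2/3}$ | $\log p\ll n^{2/3}$ | $\log p\gg n^{2/3}$ |

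Section 2 defines the procedures and states the results. Section 3 works out three examples, including the design of [4]. Section 4 discusses the limitations. The proofs are collected in Appendix A.

## 2. Agreement of the Two Screening Procedures

### 2.1. The Two Indices

We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$, where $X_j\in\{0,1\}$ and $P(Y=k)=q_k>0$ for $k=1,\dots,K$. The number $K\ge3$ and the vector $q$ are fixed.

Let $n_k$ be the size of class $k$ and $\hat q_k=n_k/n$. Let $x_{jk}$ be the sample mean of $X_j$ in class $k$, and put $\bar x_j=\sum_k\hat q_kx_{jk}$. With $h(x)=x\log x+(1-x)\log(1-x)$, the indices of [4, equation (4)] and [2] are

$$
\hat w_j=\sum_{k=1}^K\hat q_kh(x_{jk})-h(\bar x_j),\qquad
\hat\Delta_j=\sum_{k=1}^K\frac{\hat q_k(x_{jk}-\bar x_j)^2}{\bar x_j(1-\bar x_j)}. \tag{1}
$$

Empty classes are omitted, and a constant predictor has index zero. Let $\hat D_{\rm MI}$ and $\hat D_{\rm PC}$ contain the $d$ predictors with the largest values of the respective indices. Ties may be broken by any rule. We study

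$$
M_n=|\hat D_{\rm MI}\setminus\hat D_{\rm PC}|=|\hat D_{\rm PC}\setminus\hat D_{\rm MI}|. \tag{2}
$$

### 2.2. Conditions and Main Results

Let $D$ be the set of active predictors, and put

$$
p_0=p-|D|,\qquad d_0=d-|D|,\qquad L=\log(p_0/d_0).
$$

We impose three conditions.

**(C1)** The inactive predictors are independent Bernoulli($\theta$) variables, jointly independent of $Y$, with $\theta\in(0,1)$ fixed.

**(C2)** Both procedures have the sure screening property: $P(D\subseteq\hat D_{\rm MI}\cap\hat D_{\rm PC})\to1$.

**(C3)** $d_0\to\infty$, $L\to\infty$, and $\log p=o(n)$.

Under (C1) and (C3), condition (C2) holds whenever there are finitely many active predictors, each having a fixed joint law with $Y$ and not independent of $Y$. Their indices then have positive limits, while the largest inactive index tends to zero by Hoeffding's inequality.

To state the results, consider

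$$
\mathbb S=\Big\{u\in\mathbb R^K:\ \sum_kq_ku_k=0,\ \sum_kq_ku_k^2=1\Big\}.
$$

This is a sphere for the inner product $\sum_k q_ku_ku_k'$. Let $U$ be uniform on it, let $Z\sim N(0,1)$ be independent of $U$, and put $m_j=\sum_kq_kU_k^j$ and $\sigma^2=\theta(1-\theta)$. Table 2 defines a scale $a_n$ and two functions $\phi,\psi$ of $(U,Z)$.

**Table 2:** The scale and shape of the difference between the indices.

| Case | $a_n$ | $\phi$ | $\psi$ |
|---|---|---|---|
| I: $\theta\ne1/2$ | $(2L)^{3/2}/\sqrt n$ | $(2\theta-1)m_3/(6\sigma)$ | $0$ |
| II: $\theta=1/2$, $q\ne(\frac13,\frac13,\frac13)$ | $(2L)^2/n$ | $m_4/12$ | $0$ |
| III: $\theta=1/2$, $q=(\frac13,\frac13,\frac13)$ | $(2L)^{3/2}/n$ | $Zm_3/3$ | $m_3^2/30$ |

Roughly, $U$ is the direction in which a table departs from independence, and $Z$ is its standardized column total. Near the selection cutoff, $n\hat w_j$ differs from an increasing function of $\hat\Delta_j$ by $a_n\phi+a_n^2\psi$. Consecutive scores there are about $1/d_0$ apart. The first transition therefore occurs when $d_0a_n$ is of order one.

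Write $P_m(x)=e^{-x}x^m/m!$ for $m\ge0$, and $P_{-1}=0$.

**Theorem 1 (Exact Agreement).** *Assume (C1)–(C3) and $d_0a_n\to\lambda\in[0,\infty)$. Let $F$ be the distribution function of $\lambda\phi$, and put*

$$
\alpha(v)=E(v-\lambda\phi)_+,\qquad\beta(v)=E(\lambda\phi-v)_+ .
$$

*Then $M_n$ converges in distribution, and for $m=0,1,\dots$,*

$$
\begin{aligned}
\lim P(M_n=m)={}&\int P_m(\alpha)P_m(\beta)\,dF\\
&+\int\{(1-F)P_m(\alpha)+FP_{m-1}(\alpha)\}\{FP_m(\beta)+(1-F)P_{m-1}(\beta)\}\,dv .
\end{aligned}\tag{3}
$$

*In particular,*

$$
\lim P(\hat D_{\rm MI}=\hat D_{\rm PC})=\frac12\int_{-\infty}^{\infty}\{F(v)^2+(1-F(v))^2\}\,e^{-E|\lambda\phi-v|}\,dv. \tag{4}
$$

*This limit equals one for $\lambda=0$ and lies in $(0,1)$ for $\lambda>0$.*

**Theorem 2 (Sparse Disagreement).** *Assume (C1)–(C3), $d_0a_n\to\infty$, and $a_n\to0$. Then*

$$
\frac{M_n}{d_0a_n}\xrightarrow{P}\frac12E|\phi-E\phi|>0. \tag{5}
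$$

**Theorem 3 (Loss of Overlap).** *Assume (C1)–(C3). If $a_n\to a\in[0,\infty)$ and $\xi=a\phi+a^2\psi$, then*

$$
\frac{M_n}{d_0}\xrightarrow{P}\frac12E\left|1-\frac{e^{-\xi}}{Ee^{-\xi}}\right|. \tag{6}
$$

*The limit lies in $(0,1)$ when $a>0$. If $a_n\to\infty$, then $M_n/d_0\to1$ in probability.*

Every subsequence has a further subsequence covered by one of these theorems. This gives the following criteria.

**Corollary 1.** *Under (C1)–(C3):*

1. *$P(\hat D_{\rm MI}=\hat D_{\rm PC})\to1$ if and only if $d_0a_n\to0$, and this probability tends to zero if and only if $d_0a_n\to\infty$.*
2. *$M_n/d_0\to0$ in probability if and only if $a_n\to0$, and $M_n/d_0\to1$ in probability if and only if $a_n\to\infty$.*

Table 1 follows because in its setting $L=\log(p/n)+\log\log n+o(1)$.

## 3. Examples

Throughout this section, (C1)–(C3) hold, $|D|$ is fixed, $p\ge n$, and $d=[n/\log n]$. The calculations are analytical.

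**Example 1** (four equiprobable classes, $\theta=1/2$). This is the design of [4, Example 3], with the inactive predictors drawn independently. We can write

$$
U=\eta_1(1,1,-1,-1)+\eta_2(1,-1,1,-1)+\eta_3(1,-1,-1,1),
$$

where $\eta$ is uniform on the unit sphere of $\mathbb R^3$. Then

$$
m_3=6\eta_1\eta_2\eta_3,\qquad m_4=3-2(\eta_1^4+\eta_2^4+\eta_3^4),\qquad Em_4=9/5 .
$$

Here $d_0a_n\sim4L^2/\log n$. If $p=O(n)$, the models are identical with probability tending to one, although their size diverges. The critical dimension is

$$
p=n\exp\{(c+o(1))\sqrt{\log n}\},
$$

where the agreement probability tends to (4) with $\lambda\phi=c^2m_4/3$. For $p\sim n^\gamma$ with $\gamma>1$, exact agreement fails, and

$$
\frac{M_n}{\log n}\xrightarrow{P}\frac{(\gamma-1)^2}{6}\,E|m_4-9/5|.
$$

Thus only of order $\log n$ predictors differ among the $[n/\log n]$ selected.

**Example 2** (four equiprobable classes, $\theta\ne1/2$). Now $\phi=(2\theta-1)\eta_1\eta_2\eta_3/\sigma$, and $E|\eta_1\eta_2\eta_3|=1/(4\pi)$. For $p\sim n^\gamma$ with $\gamma>1$,

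$$
\frac{M_n}{\sqrt{n\log n}}\xrightarrow{P}\frac{|2\theta-1|}{8\pi\sigma}(2\gamma-2)^{3/2}.
$$

The small number of disagreements in Example 1 is therefore a consequence of the choice $\theta=1/2$.

**Example 3** (three equiprobable classes, $\theta=1/2$). Here $m_3$ has the law of $2^{-1/2}\cos\Theta$ with $\Theta$ uniform on $[0,2\pi]$. For $p\sim n^\gamma$ with $\gamma>1$,

$$
\frac{M_n}{\sqrt{\log n}}\xrightarrow{P}\frac13\left(\frac{2\gamma-2}{\pi}\right)^{3/2}.
$$

## 4. Discussion

In the setting of this paper, the equivalence of MI-SIS and PC-SIS has two different meanings. Equality of the selected models fails at the usual model size whenever $p\sim n^\gamma$ with $\gamma>1$. Agreement up to a vanishing fraction persists to exponentially large dimensions. Beyond the second transition, both procedures can retain every active predictor and still pass almost disjoint sets of predictors to the next stage of the analysis.

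The results are asymptotic. In Case II, the expansion omits a term of relative order $L^{-1/2}$, which is not small at the sample sizes used in [4]. Formula (4) should therefore not be read as a numerical prediction of their percentages.

We have not treated dependent inactive predictors, unequal success probabilities, or predictors with more than two levels. The case $K=2$ is also excluded. There $\mathbb S$ has only two points, and both Lemma A.1 and the decay in Lemma A.4 are lost.

## Appendix

## A. Proofs of the Theoretical Results

By (C2), we may delete the active predictors. From now on we write $p,d$ for $p_0,d_0$, and we put $\nu=K-1$.

We condition on the responses, which makes the predictors independent and identically distributed. Since $L=o(n)$, there are sets of class counts, with probability tending to one, on which $|\hat q-q|=o(L^{-1/2})$. When Lemma A.4 is used, we shrink these sets so that its quantity $\mathcal E_n$ is also $o(1)$. It suffices to prove each limit conditionally, along an arbitrary sequence of counts from these sets.

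For one predictor, omit the index $j$ and put $y_k=\sqrt{n_k}(x_k-\theta)/\sigma$. The vector $y$ lies in a translate $\Lambda$ of a rectangular lattice with cell volume $v_n=\prod_k(\sigma^2n_k)^{-1/2}$. Write

$$
y=Z\sqrt{\hat q}+\sqrt{2S}\,e,\qquad |e|=1,\quad e\perp\sqrt{\hat q},
$$

where square roots of vectors are taken coordinatewise. Choose an orthogonal matrix $\mathcal O=I+O(|\hat q-q|)$ taking $\sqrt{\hat q}$ to $\sqrt q$, and set $U_k=(\mathcal Oe)_k/\sqrt{q_k}$.

Thus $U\in\mathbb S$ and $Z$ are now coordinates of $y$. We use $P_0$ and $E_0$ for the law and expectation of the independent pair $(U,Z)$ of Section 2, and $P_U$ for the uniform law on $\mathbb S$. With $c_*=(2\pi)^{-K/2}\Gamma(\nu/2)$, polar coordinates give

$$
c_*\,dy=S^{\nu/2-1}\,dS\,P_U(dU)\,(2\pi)^{-1/2}dZ. \tag{A.1}
$$

Put $B_n(s)=s$ in Cases I and II, and $B_n(s)=s+s^2/(2n)+3s^3/(5n^2)$ in Case III. Define

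$$
W=n\hat w,\qquad Q=n\hat\Delta/2,\qquad V=B_n(Q),\qquad T=B_n(S).
$$

MI-SIS ranks by $W$, and PC-SIS ranks by $V$. The score $T$ is auxiliary.

Let $\epsilon_n=(\log p/n)^{1/4}$ and $\mathcal G=\{y:\max_k|x_k-\theta|\le\epsilon_n\}$. Hoeffding's inequality gives $pP(y\notin\mathcal G)\to0$, so predictors outside $\mathcal G$ can be ignored. Let $\mu$ be $p/d$ times the law of $y$, restricted to $\mathcal G$.

Let $t=L+O(\log L)$ be the large solution of $p\,t^{\nu/2-1}e^{-t}=d\,\Gamma(\nu/2)$. Finally, put

$$
\kappa_n=\epsilon_n^{1/2}+L^{-1/2},\qquad\mathcal B=\mathcal G\cap\{|S-L|\le\kappa_nL\}.
$$

The proofs use five lemmas.

**Lemma A.1.** *Under $P_0$, the variable $m_3$ has no atoms. The same holds for $m_4$ unless $q=(\frac13,\frac13,\frac13)$. In that case $m_4=3/2$ and $m_6=9/4+m_3^2$.*

*Proof.* A nonconstant polynomial on the connected sphere $\mathbb S$ has level sets of measure zero. If $m_j$ is constant, the Lagrange equations show that at every $u\in\mathbb S$ all coordinates solve one equation $u_k^{j-1}=A+Bu_k$. Points with distinct coordinates are dense in $\mathbb S$. For $j=3$ this contradicts $K\ge3$. For $j=4$ it forces $K=3$ and $u_1+u_2+u_3=0$ throughout $\mathbb S$, so $q$ is uniform. In that case each coordinate satisfies $u_k^3=\frac32u_k+m_3$, which gives the two identities. □

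**Lemma A.2.** *On $\mathcal G$, each of $W,V,T$ equals $S(1+O(\epsilon_n))$. Consequently, for large $n$ and each point of $\mathcal G\setminus\mathcal B$, the three scores are all above $t+\kappa_nL/2$ or all below $t-\kappa_nL/2$. Uniformly on $\mathcal B$,*

$$
V=T+o(a_n)(1+Z^2),\qquad W=T+a_n\phi+a_n^2\psi+o(a_n^*)(1+Z^2), \tag{A.2}
$$

*where $a_n^*=a_n$ in Cases I and II and $a_n^*=a_n+a_n^2$ in Case III.*

*Proof.* Put $z=Z/\sqrt n$, $r=\sqrt{2S/n}$, and $u_k=e_k/\sqrt{\hat q_k}$. Then

$$
\bar x=\theta+\sigma z,\qquad x_k=\bar x+\sigma ru_k,
$$

and $|z|+r=O(\epsilon_n)$ on $\mathcal G$. Write $c_j(x)=\sigma^jh^{(j)}(x)/j!$ and $\hat m_j=\sum_k\hat q_ku_k^j=m_j+O(|\hat q-q|)$. Taylor's formula gives

$$
Q=\frac{\sigma^2S}{\bar x(1-\bar x)},\qquad W=Q+n\sum_{j=3}^7c_j(\bar x)\hat m_jr^j+O(nr^8). \tag{A.3}
$$

This proves the first assertion. The second follows because $\epsilon_n=o(\kappa_n)$ and $t-L=o(\kappa_nL)$.

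On $\mathcal B$, the difference $Q-S$ is $O(L|Z|/\sqrt n)$ in Case I and $O(LZ^2/n)$ otherwise. In every case it is $o(a_n)(1+Z^2)$. Since $B_n'=1+o(1)$ on the relevant range, the formula for $V$ follows.

In Case I, $c_3(\theta)=(2\theta-1)/(6\sigma)$ and $nr^3=(1+o(1))a_n$. Hence $W-Q=a_n(\phi+o(1))$.

If $\theta=1/2$, the symmetry of $h$ gives $c_j(\bar x)=O(|z|)$ for odd $j$, and

$$
c_3(\bar x)=\frac z3+O(|z|^3),\qquad c_4(\bar x)=\frac1{12}+O(z^2),\qquad c_6(\bar x)=\frac1{30}+O(z^2).
$$

In Case II, the odd terms of (A.3) are $O(L^{3/2}|Z|/n)=o(a_n)|Z|$. The even terms sum to $a_n(m_4/12+o(1))$.

In Case III, the odd terms sum to $a_nZm_3/3+o(a_n)|Z|$. Replacing $c_j(\bar x)\hat m_j$ by $c_j(1/2)m_j$ for $j=4,6$ changes the sum by

$$
O\{nr^4(z^2+|\hat q-q|)\}=o(a_n)(1+Z^2).
$$

By Lemma A.1, these two terms then equal $B_n(S)-S+nr^6m_3^2/30$. Finally, $nr^6=(1+o(1))a_n^2$ and $nr^8=o(a_n^2)$. □

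Let $I_\theta(x)$ be the Kullback–Leibler divergence of Bernoulli($x$) from Bernoulli($\theta$). We have $\sum_kn_kI_\theta(x_k)=W+nI_\theta(\bar x)$. Stirling's formula therefore gives, uniformly on $\mathcal G\cap\Lambda$,

$$
\mu(\{y\})=(1+o(1))\,c_*v_nt^{1-\nu/2}\exp\{-(W-t)-nI_\theta(\bar x)\}, \tag{A.4}
$$

where $nI_\theta(\bar x)=(1+o(1))Z^2/2$.

**Lemma A.3.** *(i) The image of $\mu$ under $(W-t,U,Z)$ converges vaguely to $e^{-w}dw\otimes P_0$, and $\mu(W>t+w)\to e^{-w}$ for every $w\in\mathbb R$.*

*(ii) If $a_n\to a<\infty$ and $\xi=a\phi+a^2\psi$, then for $v\in\mathbb R$ and $w\in[-\infty,\infty)$,*

$$
\mu(W>t+w,\ V>t+v)\to E_0\min(e^{-w},e^{-v-\xi}). \tag{A.5}
$$

*The same holds with $T$ in place of $V$.*

*Proof.* Spread the mass of each lattice point uniformly over its cell. Within a cell, $W$, $nI_\theta(\bar x)$, and $Z^2$ change by $O(\epsilon_n)$. The coordinate $Z$ changes by $o(1)$, and so does $U$ when $S\ge1$. Differentiating (1) at fixed $(U,Z)$ gives $\partial W/\partial S=1+O(\epsilon_n)$.

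By (A.1) and (A.4), the new measure has density

$$
(1+o(1))(1+w/t)^{\nu/2-1}(2\pi)^{-1/2}e^{-w-(1+o(1))Z^2/2}
$$

with respect to $dw\,P_U(dU)\,dZ$, where $w=W-t$. Its support eventually contains every compact set, since $L=o(n\epsilon_n^2)$. The density is bounded by $C(1+|w|)^{\nu/2}e^{-w-Z^2/4}$. This bound is integrable on every region $\{w\ge-C'-Z^2/8\}$. Thus we have vague convergence, together with tightness on each such region, and (i) follows.

For (ii), Lemma A.2 shows that $V$ and $T$ equal $W-\xi+o(1)$ when $(W-t,Z)$ is bounded. Since $|\phi|\le C(1+|Z|)$ and $\psi$ is bounded, it also shows that $\{\max(V,T)>t+v\}$ lies in one of the regions just considered. Integrating $e^{-w}dw\otimes P_0$ gives (A.5). □

Lemma A.3 concerns windows of length of order one. Theorems 1 and 2 need much shorter windows, in which the lattice matters. The connection between chi-square approximation and lattice point counting goes back to Esseen [12]; see also Yarnold [13]. We use the classical method of Poisson summation. The additional ingredient is that the level sets of $S$ are cylinders whose axis $\sqrt{\hat q}$ is random, so that few dual lattice vectors are nearly orthogonal to it.

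**Lemma A.4.** *Let $\delta=\delta_n$ satisfy $\sqrt L/n\le\delta\le1$. There is a nonnegative function $\mathcal E_n$ of the class counts, with unconditional expectation*

$$
E\mathcal E_n\le C(n\delta)^{-(K-2)/2},
$$

*that has the following property. Fix $f_1,f_2\in C_c^\infty(\mathbb R)$ and $f_3\in C^\infty(\mathbb S)$, and put*

$$
G(y)=f_1((S-s)/\delta)\,f_2(Z-z)\,f_3(U).
$$

*If $n_k\ge q_kn/2$ for all $k$, then uniformly in $s\in[L/2,2L]$ and $z\in\mathbb R$,*

$$
\Big|v_n\sum_{y\in\Lambda}G(y)-\int G(y)\,dy\Big|\le C\delta L^{\nu/2-1}(\mathcal E_n+o(1)). \tag{A.6}
$$

*Proof.* By Poisson summation, the left side is at most $\sum_{l\ne0}|\hat G(\omega)|$, where $l\in\mathbb Z^K$ and $\omega=(\sigma\sqrt{n_k}\,l_k)_k$. Write $\mathbf n=(n_1,\dots,n_K)$. The component of $\omega$ along $\sqrt{\hat q}$ is

$$
\omega_\parallel=\sigma\,l\cdot\mathbf n/\sqrt n .
$$

Let $\omega_\perp$ be the orthogonal component. The transform $\hat G$ is the product of a factor of modulus $|\hat f_2(\omega_\parallel)|$ and a transverse factor.

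The vectors with $|\omega_\parallel|\ge|\omega|/2$ contribute $o(\delta L^{\nu/2-1})$. Indeed, the transverse factor is $O(\delta L^{\nu/2-1})$, while $\hat f_2$ decreases rapidly and $|\omega|\ge c\sqrt n|l|$. These vectors include all multiples of $\mathbf 1=(1,\dots,1)$.

For the remaining vectors, we use the following stationary phase expansion [14, Section 1.2]. If $f$ is smooth on the unit sphere of $\mathbb R^\nu$, then uniformly in unit vectors $\eta$ and $R\ge1$,

$$
\int e^{-2\pi iR\,\eta\cdot e}f(e)\,de=\sum_\pm e^{\pm2\pi iR}b_\pm(R,\eta),\qquad|\partial_R^jb_\pm|\le C_jR^{-(\nu-1)/2-j}.
$$

The transverse radius $\sqrt{2S}$ ranges over an interval of length $O(\delta/\sqrt L)$, at distance of order $\sqrt L$ from zero. Each radial derivative of the amplitude costs $O(\sqrt L/\delta)$. Integration by parts in the radius therefore bounds the transverse factor by

$$
C\delta L^{\nu/2-1}(\sqrt L|\omega_\perp|)^{-(K-2)/2}(1+\delta|\omega_\perp|/\sqrt L)^{-K-2}.
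$$

Write $l=l'+j\mathbf 1$ with $l'_K=0$, and put $N=\max_k|l'_k|\ge1$. Then $|\omega_\perp|\ge c\sqrt nN$ and $l\cdot\mathbf n=l'\cdot\mathbf n+jn$. Set

$$
\Omega=\frac{\sqrt{L/n}}{\delta}\le\sqrt n,\qquad\Phi(x)=\sum_{j\in\mathbb Z}\Big(1+\frac{|x+jn|}{\sqrt n}\Big)^{-2}.
$$

Thus (A.6) holds with

$$
\mathcal E_n=\sum_{l'\ne0}\Phi(l'\cdot\mathbf n)\,(N\sqrt{nL})^{-(K-2)/2}(1+N/\Omega)^{-K-2}.
$$

We claim that

$$
E\Phi(l'\cdot\mathbf n)\le C(1/N+N/n). \tag{A.7}
$$

Since $\Phi$ is bounded, we may assume $N\le n$. Choose $k<K$ with $|l'_k|=N$, and condition on the counts other than $n_k,n_K$. Then $l'\cdot\mathbf n=\pm Nn_k+\text{constant}$, and $n_k$ is binomial. Its largest conditional point probability, say $\pi^*$, satisfies

$$
E\pi^*\le CE(1+n_k+n_K)^{-1/2}\le Cn^{-1/2}.
$$

Divide the integers into blocks of $J=\lceil n/N\rceil$ consecutive values of $n_k$. For one block, the points $l'\cdot\mathbf n+jn$, $j\in\mathbb Z$, have at most two members in any half-open interval of length $N$. Hence the sum of $\Phi$ over the block is at most $C(1+\sqrt n/N)$.

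By unimodality of the binomial law, the largest point probabilities of the blocks sum to at most $1/J+3\pi^*$. The expectation in (A.7) is therefore at most $C(1+\sqrt n/N)(N/n+n^{-1/2})$, which proves the claim.

There are $O(N^{K-2})$ vectors $l'$ with a given $N$, and $1+N^2/n\le(1+N/\Omega)^2$. Consequently,

$$
E\mathcal E_n\le C(nL)^{-(K-2)/4}\sum_{N\ge1}N^{(K-2)/2-1}(1+N/\Omega)^{-K}\le C\Big(\frac{\Omega}{\sqrt{nL}}\Big)^{(K-2)/2}.
$$

Since $\Omega/\sqrt{nL}=1/(n\delta)$, the proof is complete. □

**Lemma A.5.** *Suppose that $\delta\to0$, $a_n/\delta\to\lambda<\infty$, and $\tau=t+o(1)$. Put $\tilde T=(T-\tau)/\delta$, and define $\tilde V,\tilde W$ likewise. Call a point $H$-marginal unless $\tilde T,\tilde V,\tilde W$ are all above $H$ or all below $-H$.*

*(i) The image of $\mu/\delta$ under $(\tilde T,U,Z)$ converges vaguely to $ds\otimes P_0$. When $(\tilde T,Z)$ is bounded,*

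$$
\tilde V=\tilde T+o(1),\qquad\tilde W=\tilde T+\lambda\phi+o(1).
$$

*(ii) For every fixed $H>0$,*

$$
\lim_{A\to\infty}\limsup_{n\to\infty}\ \delta^{-1}\mu\{y\text{ is }H\text{-marginal},\ \max(|\tilde T|,|Z|)>A\}=0.
$$

*Proof.* In all three cases $a_n\ge L^{3/2}/n$ for large $n$. Thus Lemma A.4 applies and $n\delta\to\infty$, so we may assume $\mathcal E_n=o(1)$. Also $a_n\to0$. By (A.2) and (A.4), uniformly on $\mathcal B\cap\Lambda$,

$$
\mu(\{y\})=c_*v_nL^{1-\nu/2}\exp\{-\delta\tilde T-Z^2/2+o(1)(1+Z^2)\}. \tag{A.8}
$$

With $s_n=B_n^{-1}(\tau)\sim L$, we have $\tilde T=(1+o(1))(S-s_n)/\delta$ on $\mathcal B$. Lemma A.4 with $s=s_n$ and $z=0$, together with (A.1) and (A.8), gives the vague convergence. The approximations in (i) follow from (A.2).

For (ii), apply Lemma A.4 to translates of fixed nonnegative functions $f_1,f_2$ that equal one on $[-1,1]$, with $f_3=1$. Together with (A.8), this gives, uniformly in $R\ge1$ and $i\in\mathbb Z$,

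$$
\delta^{-1}\mu(\mathcal B\cap\{|\tilde T|\le R,\ |Z-i|\le1\})\le CR\,e^{\delta R-i^2/4}.
$$

By Lemma A.2, every $H$-marginal point of $\mathcal G$ lies in $\mathcal B$ for large $n$, and satisfies $|\tilde T|\le H+C(1+Z^2)$. Take $R=H+C'(1+i^2)$. Since $\delta\to0$, the bound is at most $C_H(1+i^2)e^{-i^2/8}$ for large $n$. Summation over large $|i|$ proves (ii). □

**A common step for Theorems 1 and 2.** Here $a_n\to0$. Order the predictors by $T$, breaking ties with independent uniform variables. Let $R_j$ be the conditional probability that an independent copy would rank above predictor $j$. The $R_j$ are independent and uniform on $(0,1)$.

Call the predictor in position $d$ the *anchor*. Denote its values of $T$ and $R$ by $\tau$ and $R^*$. Then $R^*\sim\mathrm{Beta}(d,p-d+1)$, so $pR^*/d\to1$ in probability. Lemma A.3 gives

$$
\mu(T>t+v)\to e^{-v}\quad(v\in\mathbb R), \tag{A.9}
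$$

and hence $\tau=t+o_P(1)$.

Given the anchor, the predictors above it and below it form two independent samples, of sizes $d-1$ and $p-d$, from the corresponding conditional laws. Their mean measures on $\mathcal G$ are $(1+o_P(1))\,d\cdot\mu$, restricted to the respective sides of the anchor. Lemma A.5 holds for every sequence $\tau=t+o(1)$, so it applies conditionally on the anchor. It also shows that $\mu(T=\tau)=o(\delta)$, so ties with the anchor are negligible.

**Proof of Theorem 1.** Take $\delta=1/d$. By Lemma A.5 and the Poisson limit for binomial samples, the coordinates $(\tilde T,U,Z)$ of the predictors other than the anchor converge conditionally to a Poisson process with intensity $ds\otimes P_0$. The limit does not depend on the anchor.

We next show that the coordinates $(U,Z)$ of the anchor have limit law $P_0$. Let $f(U,Z)$ be bounded and continuous, with $E_0f=0$, and let $b$ be the density of $R^*$. The expectation of $f$ at the anchor is $E\{f\,b(R)\}$, computed for a single predictor.

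The density $b$ is unimodal, with maximum $O(p/\sqrt d)$. Replacing it by its averages on the intervals $[i/p,(i+1)/p)$ therefore changes it by $O(d^{-1/2})$ in $L^1$. Only intervals with $i/d\to1$ matter.

For any such sequence $i$, the event $\{i\le pR<i+1\}$ equals $\{\tau_1<T<\tau_2\}$, up to ties at the endpoints. By (A.9), $\tau_2=t+o(1)$. The event has probability $1/p$, so Lemma A.5, centered at $\tau_2$, gives

$$
(\tau_2-\tau_1)/\delta\to1,\qquad pE\{f;\ i\le pR<i+1\}\to0.
$$

It follows that $E\{f\,b(R)\}\to0$, as required.

The limiting configuration thus consists of a unit rate Poisson process $(s_i)$ and an additional point $s_0=0$. The points carry independent displacements $\xi_i$ with distribution function $F$, and their three scores are $(s_i,s_i,s_i+\xi_i)$. Define

$$
N_-(v)=\#\{i:s_i\ge0,\ s_i+\xi_i<v\},\qquad N_+(v)=\#\{i:s_i<0,\ s_i+\xi_i\ge v\}.
$$

Both counts are finite because $E|\xi_i|<\infty$. The difference $N_+-N_-$ decreases from $+\infty$ to $-\infty$, by one as $v$ passes each displaced point. Hence exactly one displaced point $v^*$ satisfies $N_+(v^*)=N_-(v^*)$. Call this common value $M$.

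By Lemma A.5(ii), the finite configuration of $H$-marginal predictors converges in law. Every other predictor has all three scores above $H$ or all three below $-H$. On $\{|v^*|<H\}$, the two selections are therefore determined by the order of finitely many marginal points. In the limit, the values of each score are almost surely distinct. PC-SIS selects the points with $s_i\ge0$, and MI-SIS selects those with $s_i+\xi_i\ge v^*$. Letting $H\to\infty$ proves that $M_n$ converges in law to $M$, for any tie-breaking rule.

It remains to compute the law of $M$. For fixed $v$, the Poisson points contribute independent Poisson variables to $N_-(v)$ and $N_+(v)$, with means $\alpha(v)$ and $\beta(v)$. If $v^*=\xi_0$, the anchor belongs to neither count. This gives the first integral in (3).

Otherwise $v^*$ is a displaced Poisson point. Apply the Mecke formula [15, Theorem 4.1], which expresses the expected sum over Poisson points as an integral, against the intensity, with one point inserted. Displaced points have intensity $dv$. The inserted point contributes to $N_+(v)$ with probability $1-F(v)$. Independently, the anchor contributes to $N_-(v)$ with probability $F(v)$, for almost every $v$. This gives the second integral in (3).

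Put $g(v)=\alpha(v)+\beta(v)=E_0|\lambda\phi-v|$, so that $g'=2F-1$ almost everywhere. Integration by parts gives

$$
\int e^{-g}\,dF=\frac12\int(2F-1)^2e^{-g}\,dv.
$$

Adding $\int F(1-F)e^{-g}\,dv$ yields (4). This expression is positive, and it equals one when $\lambda=0$. When $\lambda>0$, (3) and Lemma A.1 give $P(M=1)\ge\int F(1-F)e^{-g}\,dv>0$. □

**Proof of Theorem 2.** Take $\delta=a_n$, and define $\alpha,\beta$ with $\lambda=1$. Now $d\delta\to\infty$. Conditionally on the anchor, the counts below are sums of binomial variables, apart from the contribution of the anchor itself. They obey the law of large numbers on the scale $d\delta$.

Fix $v$. By Lemma A.5, the number of predictors below the anchor with $\tilde W\ge v$ is $d\delta\{\beta(v)+o_P(1)\}$. The number at or above the anchor with $\tilde W<v$ is $d\delta\{\alpha(v)+o_P(1)\}$. Therefore

$$
\#\{\tilde W\ge v\}=d+d\delta\{E_0\phi-v+o_P(1)\}.
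$$

In the same way, $\#\{\tilde V\ge v\}=d+d\delta\{-v+o_P(1)\}$. The cutoffs for $\tilde W$ and $\tilde V$ thus converge in probability to $E_0\phi$ and $0$, respectively.

For fixed $v,v'$, Lemma A.5 also gives

$$
\#\{\tilde V\ge v',\ \tilde W<v\}=d\delta\{\alpha(v-v')+o_P(1)\}.
$$

Bracket the two cutoffs by fixed values and use the continuity of $\alpha$. This yields

$$
\frac{M_n}{d\delta}\xrightarrow{P}\alpha(E_0\phi)=\frac12E_0|\phi-E_0\phi|.
$$

The limit is positive by Lemma A.1. □

**Proof of Theorem 3.** For any set $\mathcal A\subseteq\mathcal G$ with bounded $\mu$-measure, the number of predictors in $\mathcal A$ is $d\{\mu(\mathcal A)+o_P(1)\}$. By Lemma A.3(i), the cutoff for $W$ is $t+o_P(1)$.

Suppose that $a_n\to a<\infty$. By (A.5), the cutoff for $V$ is $t+\log E_0e^{-\xi}+o_P(1)$. Applying (A.5) on either side of the two cutoffs gives

$$
1-\frac{M_n}{d}\xrightarrow{P}E_0\min\Big(1,\frac{e^{-\xi}}{E_0e^{-\xi}}\Big).
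$$

This is equivalent to (6). The right side is positive. It is less than one when $a>0$, because $\xi$ is then nonconstant.

Now suppose that $a_n\to\infty$. Put $(\zeta,A_n)=(\phi,a_n)$ in Cases I and II, and $(\zeta,A_n)=(\psi,a_n^2)$ in Case III. Then $\zeta$ is a continuous function of $U$, and its law has no atoms. On

$$
\mathcal K=\{|W-t|\le A,\ |Z|\le A\},
$$

with $A$ fixed, (A.2) gives $V=t-A_n(\zeta+o(1))$ uniformly.

Fix $\varepsilon\in(0,1)$. Choose $\ell_1<\ell_2$ such that $P_0(\zeta\le\ell_1)>0$ and $P_0(\zeta\ge\ell_2)>1-\varepsilon$. Then choose $A$ so large that

$$
(e^A-e^{-A})P_0(|Z|\le A)P_0(\zeta\le\ell_1)>1,\qquad(1-e^{-A})P_0(|Z|\le A)>1-\varepsilon.
$$

By Lemma A.3(i), with probability tending to one, more than $d$ predictors lie in $\mathcal K\cap\{\zeta\le\ell_1\}$. For large $n$, each has a larger value of $V$ than every predictor in $\mathcal K\cap\{\zeta\ge\ell_2\}$. PC-SIS therefore selects nothing from the latter set.

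By the same lemma, MI-SIS selects at least $d\{(1-\varepsilon)^2-o_P(1)\}$ predictors from that set. Since $\varepsilon$ is arbitrary, $M_n/d\to1$ in probability. □
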